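\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\EXP{\mathbb{E}}
\newcommand\PR{\mathbb{P}}
\newcommand\IND{\mathbf{1}}
\newcommand\reals{\mathbb{R}}
\newcommand\Bell{\mathcal{B}}
\newcommand\NORM[1]{\lVert #1\rVert}
\DeclareMathOperator{\Loss}{Loss}

\title{When periodic Q-learning learns a stationary table:\\ A one-run optimality certificate for POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized periodic agent-state-based Q-learning (RePASQL) keeps one Q-table for each phase of a periodic behavior policy. We ask what can be concluded when these tables have the same limit. Consider a POMDP with $n$ recurrent pairs of environment state and agent state, and draw the behavior policy at random with period $L\ge n$. We show that, with probability one, the tables agree only if every behavior policy of every period gives that same limit. The learned policy is then optimal, from every steady-state initial distribution, among all agent-state-based policies, including non-stationary and randomized ones. If the agent state records the last action, the tables agree exactly when they equal the optimal history-dependent Q-function. The threshold is sharp: for each $L<n$ there is a model in which the tables always agree and the learned policy is never optimal. For a stack of $k$ frames, period $|\mathsf S||\mathsf A|+k$ suffices. With entropy or KL regularization, it is enough to compare the value functions of two consecutive phases, and this fails without regularization. We also bound the loss when the tables agree only approximately.
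\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), the limit of Q-learning needs no validation: it is the optimal Q-function, whichever exploratory policy produced the data. In a partially observable MDP (POMDP), the Q-table is usually indexed by an agent state, such as a stack of recent frames~\cite{dong}. The iterates still converge under suitable conditions, but their limit solves an artificial MDP determined by the behavior policy~\cite{singh,kara,rql}. The resulting policy can be poor even among those that use the same agent state.

Sinha, Geist and Mahajan introduced a periodic form of this algorithm~\cite{pasql} and then its regularized version, RePASQL~\cite{rasql}. It learns $L$ tables, one for each phase of a behavior policy of period $L$. Their motivation is that periodic and randomized policies can outperform stationary deterministic ones. They characterize the limit, observe that it depends on the behavior policy, and identify the lack of an optimality guarantee as a limitation.

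The available guarantees rest on properties of the unknown model. Q-learning is optimal when the agent state is an information state~\cite{ais}, and more generally when the optimal Q-function depends only on the agent state~\cite{li,majeed}. Approximate forms of these properties give error bounds~\cite{dong,rql,pasql}. Recently, Eberhard, Vernade and Muehlebach~\cite{commit} showed that a modified algorithm finds an optimal memoryless policy under a weaker structural condition, called rewire-robustness. These results do not say how to recognize an optimal limit from the output of the algorithm.

The closest work in that direction is the $\lambda$-discrepancy of Allen et al.~\cite{allen} (see also~\cite{gvd}), which detects partial observability by comparing two temporal-difference evaluations of one policy. They prove that the discrepancy is either zero for all policies or nonzero for almost all of them. They do not derive optimality from a zero discrepancy, and they give a POMDP in which it vanishes for all memoryless policies although memory improves performance.

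In this paper, we ask what it means when RePASQL makes no use of its period, that is, when its $L$ limiting tables coincide. Our main result is that, for a randomly drawn behavior policy, this certifies optimality as soon as $L$ is at least the number $n$ of recurrent pairs of environment state and agent state. No shorter period works for all models. The threshold does not involve the mixing time or the discount factor, and there are no exceptional POMDPs within the ergodic class that we consider. For frame stacking, we obtain a necessary and sufficient test for the stack to determine the optimal Q-function, with a period linear in the stack length. Beliefs given the full history are well known to be policy independent~\cite{wits}. Our results give a converse at the level of Q-functions.

The proof treats the distribution of the hidden state as a bilinear system driven by the behavior policy. The use of generic ranks comes from nonlinear controllability theory~\cite{albertini}, and the question of which inputs reveal a bilinear system is studied in~\cite{swm}. Our lower bound uses the familiar fact that a periodic input misses a linear system whose zeros lie at the sampled frequencies (see, e.g.,~\cite{pfl}). The main new step is Lemma~\ref{lem:conserved}. It says, in infinitesimal form, that a quantity conserved along the periodic orbits of a single period $L\ge n$ cannot depend on the policy.

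\textit{Notation:} Sets are written in sans-serif, and $\Delta(\mathsf S)$ is the set of distributions on $\mathsf S$. Distributions are row vectors, and the same symbol is used for a distribution, its marginals and its conditionals. The norm $\NORM{\cdot}$ is the maximum norm. Phase indices are read modulo $L$. The terms ``null'' and ``almost every'' refer to Lebesgue measure on the affine hull of the set of policies under consideration.

\section{Background}

\subsection{Regularizers}

We follow the framework of~\cite{geist}. Let $\mathsf A$ be finite. A regularizer is a continuous convex function $\Omega\colon\Delta(\mathsf A)\to\reals$, where $\Omega=0$ is allowed. For $q\in\reals^{\mathsf A}$ and $p\in\Delta(\mathsf A)$, define
\[
\Omega^\star(q)=\max_{p'\in\Delta(\mathsf A)}\{\langle p',q\rangle-\Omega(p')\},
\qquad
G(p,q)=\Omega^\star(q)+\Omega(p)-\langle p,q\rangle\ge0 .
\]
The function $\Omega^\star$ is $1$-Lipschitz. We call $p$ \emph{greedy} for $q$ if $G(p,q)=0$.

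We call $\Omega$ \emph{entropic} if $\Omega(p)=\beta^{-1}\sum_a p(a)\ln(p(a)/\omega_a)$ with $\beta>0$ and all $\omega_a>0$. This covers entropy regularization and KL regularization with a reference of full support. In this case $\Omega^\star(q)=\beta^{-1}\ln\sum_a\omega_a e^{\beta q(a)}$. Its second derivative in a direction $x$ is $\beta$ times a variance of $x$, so Taylor's formula gives
\begin{equation}\label{eq:quadratic}
G(p,q')\le\tfrac{\beta}{2}\NORM{q'-q}^2\quad\text{whenever $p$ is greedy for $q$.}
\end{equation}

\subsection{Two facts from analysis}

Let $\mathsf O$ be a connected open subset of a Euclidean space.
\begin{enumerate}
\item[(F1)] A locally Lipschitz map on $\mathsf O$ is differentiable almost everywhere, and its derivative vanishes at almost every point of its zero set~\cite[Sec.~3.1]{evans}.
\item[(F2)] A real analytic function on $\mathsf O$ is identically zero if it vanishes on a set of positive measure~\cite{mityagin}, or if its Taylor series at one point is zero. In particular, a matrix with analytic entries attains its maximal rank on an open set with null complement.
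\end{enumerate}

\section{System model and regularized periodic Q-learning}

\subsection{Model for POMDPs}

The POMDP has finite state, action and observation sets $\mathsf S$, $\mathsf A$ and $\mathsf Y$, with $|\mathsf A|\ge2$. Its dynamics are $P(s',y'\mid s,a)$, its reward is $r(s,a)\in\reals$, and its discount factor is $\gamma\in[0,1)$. The agent state lies in a finite set $\mathsf Z$ and follows $Z_{t+1}=\phi(Z_t,Y_{t+1},A_t)$. It \emph{records the last action} if $a$ can be recovered from the value of $\phi(z,y',a)$.

A \emph{rule} is a map $u\colon\mathsf Z\to\Delta(\mathsf A)$. Under a rule $u$, the pair $X_t=(S_t,Z_t)$ has transition matrix
\begin{equation}\label{eq:T}
T_u\bigl((s,z),(s',z')\bigr)=\sum_{a,y'}u(a\mid z)\,P(s',y'\mid s,a)\,\IND\{z'=\phi(z,y',a)\},
\end{equation}
which is linear in $u$. Let $\mathsf U$ be the set of rules with all entries positive. The matrices $T_u$, $u\in\mathsf U$, share one zero pattern.

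\begin{assumption}\label{ass:ergodic}
For one, and hence every, $u\in\mathsf U$, the matrix $T_u$ has a single recurrent class $\mathsf X$, and this class is aperiodic.
\end{assumption}

Assumption~\ref{ass:ergodic} is in force throughout. We put $n=|\mathsf X|\le|\mathsf S||\mathsf Z|$. No rule leads out of $\mathsf X$, so we restrict all matrices and sums to $\mathsf X$ and discard the agent states that do not occur in it.

An \emph{agent-state-based policy} is an arbitrary sequence of rules. A \emph{history-dependent policy} chooses the distribution of $A_t$ as a function of $H_t=(Z_{1:t},A_{1:t-1})$. When the agent state includes the current observation, $H_t$ includes all observations so far. If $p_t$ denotes the action distribution used at time $t$, the performance of a policy $\pi$ from $X_1\sim\xi$ is
\[
J(\xi,\pi)=\EXP\Bigl[\sum_{t\ge1}\gamma^{t-1}\bigl(r(S_t,A_t)-\Omega(p_t)\bigr)\Bigr].
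\]
A history is \emph{feasible} if it has positive probability under some policy. The optimal history-dependent Q-function $Q^\star_\xi$ is the unique bounded solution, on feasible histories, of
\begin{equation}\label{eq:Qstar}
Q^\star_\xi(h_t,a)=\EXP\bigl[r(S_t,a)+\gamma\,\Omega^\star\bigl(Q^\star_\xi(H_{t+1},\cdot)\bigr)\bigm|H_t=h_t,\,A_t=a\bigr].
\end{equation}

\subsection{The limit of RePASQL}

A \emph{behavior policy} of period $L$ is a tuple $\mu=(\mu^0,\dots,\mu^{L-1})\in\mathsf U^L$, used cyclically. The matrix $M_\mu=T_{\mu^0}\cdots T_{\mu^{L-1}}$ is primitive. Hence there is a unique $L$-periodic sequence of distributions with
\begin{equation}\label{eq:zeta}
\zeta^{\ell+1}_\mu=\zeta^\ell_\mu T_{\mu^\ell},
\end{equation}
and $\xi M_\mu^N\to\zeta^0_\mu$ uniformly over $\xi\in\Delta(\mathsf X)$. These distributions are positive. By Cramer's rule, they are rational functions of $\mu$ with no poles in $\mathsf U^L$.

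For a table $Q\colon\mathsf Z\times\mathsf A\to\reals$, put $V_Q(z)=\Omega^\star(Q(z,\cdot))$, and let $\pi_Q$ be any stationary policy that is greedy for $Q(z,\cdot)$ at every $z$. For positive $\xi\in\Delta(\mathsf X)$, define
\[
g_Q(s,z,a)=r(s,a)+\gamma\sum_{y'}P(y'\mid s,a)V_Q(\phi(z,y',a)),
\qquad
(\Bell_\xi Q)(z,a)=\sum_s\xi(s\mid z)\,g_Q(s,z,a).
\]
Each $\Bell_\xi$ is a $\gamma$-contraction. At a time $t$ of phase $\ell$, RePASQL moves the entry $Q^\ell(Z_t,A_t)$ towards $r(S_t,A_t)+\gamma V_{Q^{\ell+1}}(Z_{t+1})$, for instance with a step equal to the reciprocal of the visit count. In~\cite[Thm.~2]{rasql} (see~\cite{kara,pasql} for $\Omega=0$), its limit is identified as the unique solution of
\begin{equation}\label{eq:limit}
Q^\ell_\mu=\Bell_{\zeta^\ell_\mu}Q^{\ell+1}_\mu,\qquad \ell=0,\dots,L-1.
\end{equation}
We write $V^\ell_\mu=V_{Q^\ell_\mu}$. All our results are statements about~\eqref{eq:limit}, and their proofs use no convergence theorem.

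The limit does not depend on the initial distribution, so it cannot certify performance from an arbitrary one. We evaluate policies from the set $\Xi$ of \emph{steady-state distributions}, defined as the closure of $\{\zeta^0_\mu:\mu\in\mathsf U^L,\ L\ge1\}$. It contains the limiting distributions of all behavior policies and, by Lemma~\ref{lem:basic}, everything reachable from them under agent-state-based policies.

\section{Main result}

\begin{definition}
The limit under $\mu$ is \emph{flat} if $Q^0_\mu=\dots=Q^{L-1}_\mu$. The model is \emph{policy independent}, with table $Q$, if $Q^\ell_\mu=Q$ for all periods $L$, all $\mu\in\mathsf U^L$ and all $\ell$.
\end{definition}

Flatness concerns one run, and the common table could a priori vary with $\mu$. Policy independence concerns all runs. Our first theorem connects the two.

\begin{theorem}\label{thm:main}
Let $L\ge n$, and suppose that the model is not policy independent.
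\begin{enumerate}
\item The set of $\mu\in\mathsf U^L$ with a flat limit is null.
\item If $\Omega$ is entropic, the set of $\mu\in\mathsf U^L$ with $V^0_\mu=V^1_\mu$ is null.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}\label{thm:opt}
The following statements hold.
\begin{enumerate}
\item If the model is policy independent with table $Q$, then for every $\xi\in\Xi$ the policy $\pi_Q$ maximizes $J(\xi,\cdot)$ over all agent-state-based policies, and $J(\xi,\pi_Q)=\sum_z\xi(z)V_Q(z)$.
\item Suppose that the agent state records the last action. Then the model is policy independent with table $Q$ if and only if
\begin{equation}\label{eq:uniform}
Q^\star_\xi(h_t,a)=Q(z_t,a)\quad\text{for all $\xi\in\Xi$, all feasible $h_t$ and all $a$.}
\end{equation}
In that case, $\pi_Q$ is optimal from every $\xi\in\Xi$ among all history-dependent policies.
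\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Together, the two theorems give the certificate.

\begin{corollary}\label{cor:cert}
Let $L\ge n$ and draw $\mu$ from any density on $\mathsf U^L$. With probability one, if the limit is flat, then its greedy policy is optimal among agent-state-based policies from every $\xi\in\Xi$. If the agent state records the last action, then with probability one the limit is flat if and only if $Q=Q^0_\mu$ satisfies~\eqref{eq:uniform}. For entropic $\Omega$, flatness may be replaced by $V^0_\mu=V^1_\mu$.
\end{corollary}

The period cannot be reduced.

\begin{proposition}\label{prop:sharp}
Let $1\le L<n$ and $\gamma\in(0,1)$, and let $\Omega$ be zero or the entropy regularizer. There is a model with $|\mathsf X|=n$ in which, for every $\mu\in\mathsf U^L$, the limit is flat and its greedy policy is strictly worse than some stationary agent-state-based policy from every initial distribution.
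\end{proposition}
\begin{proof}
See Section~\ref{sec:sharp}.
\end{proof}

\begin{remark}
A behavior policy whose period greatly exceeds the mixing time can imitate any other policy for part of each cycle. This does not explain Theorem~\ref{thm:main}, since the mixing time may be arbitrarily larger than $n$. The proof shows instead that $n-1$ steps suffice to correct any reachable first-order perturbation of the hidden distribution. One further step is then free to probe the model.
\end{remark}

\section{Frame stacking and approximate certificates}

\subsection{Frame stacking}

Let the agent state be the stack $Z_t=(A_{t-k},Y_{t-k+1},\dots,A_{t-1},Y_t)$ of the last $k\ge1$ action--observation pairs. Then $n$ may be exponential in $k$. A much shorter period suffices if the behavior policy looks only at the top of the stack. Let $\mathsf U_1\subseteq\mathsf U$ consist of the rules that depend only on $(A_{t-1},Y_t)$. The Q-tables are still indexed by the whole stack.

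\begin{theorem}\label{thm:stack}
For a stack of $k$ frames, Theorem~\ref{thm:main} and Corollary~\ref{cor:cert} hold with $\mathsf U_1^L$ in place of $\mathsf U^L$, for every $L\ge|\mathsf S||\mathsf A|+k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stack}.
\end{proof}

Thus the limit of one run decides whether $k$ frames determine the optimal Q-function in steady state, and equals that function when they do. Section~\ref{sec:stacklower} shows that linear growth of the period in $|\mathsf S|$ is unavoidable.

\subsection{Approximately flat limits}

For any table $Q$, such as an estimate obtained in finite time, define
\[
\sigma_\mu(Q)=\max_\ell\NORM{Q^\ell_\mu-Q},\qquad
\sigma(Q)=\sup_{L\ge1}\,\sup_{\mu\in\mathsf U^L}\sigma_\mu(Q),\qquad
\Loss(Q)=\sup_{\xi\in\Xi}\,\sup_\pi\,\bigl[J(\xi,\pi)-J(\xi,\pi_Q)\bigr],
\]
where $\pi$ ranges over agent-state-based policies. Let $\chi(Q)$ be the supremum of $|Q^\star_\xi(h_t,a)-Q(z_t,a)|$ over $\xi\in\Xi$, feasible histories and actions.

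\begin{theorem}\label{thm:approx}
The following statements hold.
\begin{enumerate}
\item For every $Q$, $\Loss(Q)\le\frac{2(1+\gamma)}{1-\gamma}\sigma(Q)$. If the agent state records the last action, the same bound holds against history-dependent policies, and
\[
\frac{1-\gamma}{1+\gamma}\,\sigma(Q)\le\chi(Q)\le\frac{1+\gamma}{1-\gamma}\,\sigma(Q).
\]
\item If $\Omega$ is entropic, then for every $Q$,
\[
\Loss(Q)\le2\sigma(Q)+\frac{\beta\,\sigma(Q)^2}{2(1-\gamma)}.
\]
\item Let $u_0,u_1,\dots$ be i.i.d.\ with a positive density on $\mathsf U$, and let $\mu_L=(u_0,\dots,u_{L-1})$. Almost surely, $\sigma_{\mu_L}(Q)\to\sigma(Q)$ for all $Q$ as $L\to\infty$.
\item Let $L\ge n+|\mathsf S|-1$. For almost every $\mu\in\mathsf U^L$ there is $C_\mu<\infty$ such that, for all $Q$,
\[
\Loss(Q)\le\frac{2(1+\gamma)}{1-\gamma}\,C_\mu\,\sigma_\mu(Q).
\]
Neither $C_\mu$ nor the exceptional null set depends on $r$, $\gamma$ or $\Omega$. If the agent state records the last action, the bound holds against history-dependent policies. For a stack of $k$ frames, it also holds for almost every $\mu\in\mathsf U_1^L$ when $L\ge|\mathsf S||\mathsf A|+k+|\mathsf S|-1$.
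\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\begin{remark}
The bounds of~\cite{rql,pasql} involve the worst prediction errors over all histories, and apply also to transient ones. The bounds in parts 1 and 2 involve only the outputs of the algorithm, and they can be zero even when memory would help (Section~\ref{sec:last}). By part 3, one run with a long period estimates them. Part 2 shows a second benefit of regularization: the effective horizon multiplies only the square of the disagreement.
\end{remark}

\section{Examples}

In all examples $\mathsf A=\{0,1\}$.

\subsection{Every period below $n$ can fail}\label{sec:sharp}

Let $\mathsf S=\{0,\dots,n-1\}$, let $\mathsf Y$ and $\mathsf Z$ be singletons, and put $\rho=1-1/n$. Under action $a$, the next state is $a$ with probability $1/n$. With the remaining probability, states $0$ and $n-1$ move to $0$, and every other state $i$ moves to $i+1$. Assumption~\ref{ass:ergodic} holds with $|\mathsf X|=n$. For $1\le L<n$, let
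\[
r(s,a)=\rho^{1-s}\,\IND\{1\le s\le L\}-ca,\qquad c=\frac1{2n}\sum_{i=1}^L\gamma^i .
\]
An agent-state-based policy is a sequence of probabilities $\theta_t$ of playing action $1$. For $1\le i\le n-1$ and $t>i$, we have $\PR(S_t=i)=\rho^{i-1}\theta_{t-i}/n$. So the first term of the reward has mean $(\theta_{t-1}+\dots+\theta_{t-L})/n$ for $t>L$.

For a policy of period $L$, this mean is the same in every phase. Hence the operators in~\eqref{eq:limit} coincide and the limit is flat, with $Q^\ell_\mu(1)-Q^\ell_\mu(0)=-c$. On the other hand, collecting the terms that contain $\theta_t$ gives
\[
J(\xi,\pi)=J_0(\xi)+\sum_{t\ge1}\gamma^{t-1}\bigl[c\,\theta_t-\Omega(1-\theta_t,\theta_t)\bigr],
\]
where $J_0$ does not depend on $\pi$. The optimal policy is therefore greedy for $(0,c)$, whereas the learned policy is greedy for $(0,-c)$. The loss is $c/(1-\gamma)$ for $\Omega=0$, and $c\tanh(\beta c/2)/(1-\gamma)$ for the entropy regularizer. This proves Proposition~\ref{prop:sharp}.

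\subsection{Value functions do not suffice without regularization}

Let $\mathsf S=\{0,1\}$, $S_{t+1}=A_t$, $r(s,a)=a(2s-1)$ and $\Omega=0$, with $\mathsf Z$ a singleton. Take any period and any behavior policy that plays action $1$ with probabilities $\theta^\ell<1/2$. Then $Q^\ell_\mu(0)=0$ and $Q^\ell_\mu(1)=2\theta^{\ell-1}-1<0$. So all $V^\ell_\mu$ are zero on an open set of behavior policies. The greedy policy earns $0$, while always playing $1$ earns at least $-1+\gamma/(1-\gamma)$, which is positive for $\gamma>1/2$.

\subsection{The role of the last action}\label{sec:last}

Let the observations be independent fair bits, let $S_t=(Y_{t-1},Y_t)$, and let the reward be $\IND\{A_t=Y_{t-1}\}$. If $Z_t=Y_t$, then $T_u$ does not depend on $u$, so the model is policy independent. The greedy policy is the best agent-state-based policy, although a policy with memory can guess correctly at every $t\ge2$. If $Z_t=(A_{t-1},Y_t)$, then~\eqref{eq:uniform} fails. By Theorem~\ref{thm:stack}, almost every behavior policy of period at least $9$ then reveals that the agent state is insufficient.

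\subsection{Frame stacking needs a period linear in $|\mathsf S|$}\label{sec:stacklower}

Let $\mathsf Y$ be a singleton, so that the stack holds the last $k$ actions. Consider the words
\[
w=0^k\,(10^k)\,(0^L),\qquad w'=0^k\,(0^L)\,(10^k).
\]
The state is the longest suffix of the action sequence that is a prefix of $w$ or $w'$. There are $2L+3k+3$ such prefixes. Since $X_t$ is determined by the last $L+2k+1$ actions, Assumption~\ref{ass:ergodic} holds. Let $r(s,a)=a\,(\IND\{s=w\}-\IND\{s=w'\})$.

Fix $\mu\in\mathsf U^L$. Both blocks in parentheses lead from the stack $0^k$ back to it. The probability of the block $0^L$ does not depend on its starting phase, and the block $10^k$ starts at the same phase in both words. So the states $w$ and $w'$ have the same probability in every phase, and they have the same stack. Hence the mean reward given the phase, the stack and the action is zero. Every limit is therefore flat, with all entries equal to $\gamma\Omega^\star(0)/(1-\gamma)$.

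If the model were policy independent,~\eqref{eq:uniform} and~\eqref{eq:Qstar} would force a zero mean reward after every history. This is false after $w$. Thus period $L=(|\mathsf S|-3k-3)/2$ can fail.

\section{Conclusions}

The tables of RePASQL carry information about the quality of the learned policy. For a random behavior policy of period at least $n$, their agreement implies optimality among agent-state-based policies, and this threshold is exact. When the agent state records the last action, agreement is equivalent to having learned the optimal history-dependent Q-function.

The results have three limitations. First, they concern steady-state initial distributions and require an upper bound on the number of hidden states. Second, tables that disagree do not imply that the greedy policy is suboptimal. Third, the constant $C_\mu$ and the speed of convergence in Theorem~\ref{thm:approx} depend on the unknown dynamics, so we do not obtain a finite-sample test that is uniform over models.

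\appendices

\section{Preliminaries}

Let $\mathsf B_z=\{\xi(\cdot\mid z):\xi\in\Xi,\ \xi(z)>0\}$ be the set of steady-state beliefs at $z$. For a table $Q$, put $\delta_Q(s,z,a)=g_Q(s,z,a)-Q(z,a)$ and
\[
\varepsilon(Q)=\max_{z,a}\,\sup_{b\in\mathsf B_z}\Bigl|\sum_s b(s)\delta_Q(s,z,a)\Bigr|,
\qquad
\varepsilon_\mu(Q)=\max_\ell\NORM{\Bell_{\zeta^\ell_\mu}Q-Q}.
\]
A cyclic shift of $\mu$ shifts the phases of $\zeta_\mu$ and $Q_\mu$. So the beliefs $\zeta^\ell_\mu(\cdot\mid z)$ form a dense subset of $\mathsf B_z$, and $\varepsilon(Q)=\sup_\mu\varepsilon_\mu(Q)$.

\begin{lemma}\label{lem:basic}
For every rule $u$, we have $\Xi T_u\subseteq\Xi$. For all $Q$ and $\mu$,
\begin{equation}\label{eq:sandwich}
(1-\gamma)\sigma_\mu(Q)\le\varepsilon_\mu(Q)\le(1+\gamma)\sigma_\mu(Q),
\end{equation}
and the same holds for $\sigma(Q)$ and $\varepsilon(Q)$. In particular, the model is policy independent with table $Q$ if and only if $\varepsilon(Q)=0$.
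\end{lemma}
\begin{proof}
Let $u\in\mathsf U$, and let $\mu'$ consist of $N$ copies of $\mu$ followed by $u$. Then $\zeta^0_{\mu'}=\zeta^0_{\mu'}M_\mu^NT_u$, which tends to $\zeta^0_\mu T_u$ as $N\to\infty$. Thus $\zeta^0_\mu T_u\in\Xi$, and the first claim follows by continuity. For~\eqref{eq:sandwich}, write
\[
Q^\ell_\mu-Q=\bigl(\Bell_{\zeta^\ell_\mu}Q^{\ell+1}_\mu-\Bell_{\zeta^\ell_\mu}Q\bigr)+\bigl(\Bell_{\zeta^\ell_\mu}Q-Q\bigr),
\]
and note that the first term has norm at most $\gamma\sigma_\mu(Q)$.
\end{proof}

Let $K=(\NORM r+\gamma|\Omega^\star(0)|)/(1-\gamma)$. If $\NORM Q\le K$, then $\NORM{g_Q}\le K$. Hence all the limits $Q^\ell_\mu$ have norm at most $K$. For tables of norm at most $K$,
\begin{equation}\label{eq:lip}
\NORM{\Bell_\xi Q-\Bell_{\xi'}Q'}\le\gamma\NORM{Q-Q'}+K\max_z\NORM{\xi(\cdot\mid z)-\xi'(\cdot\mid z)}_1 .
\end{equation}
Let $\Psi(\xi)$ be the fixed point of $\Bell_\xi$. It also has norm at most $K$, so by~\eqref{eq:lip} it is locally Lipschitz on the positive distributions.

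\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work in a setting that also covers Theorem~\ref{thm:stack}. Let $\mathsf F$ be a nonempty intersection of $\mathsf U$ with an affine space, and let $\mathsf D$ be the linear span of $\mathsf F-\mathsf F$. For a subspace $\mathsf W\subseteq\reals^{\mathsf X}$, write $\mathsf W_z=\{x(\cdot,z):x\in\mathsf W\}$. Suppose that, for some integers $m\ge1$ and $k\ge0$, the following hold.
\begin{enumerate}
\item[(P1)] Every product of $k$ matrices $T_u$ with $u\in\mathsf F$ has rank at most $m$.
\item[(P2)] If a subspace $\mathsf W$ contains a probability vector and $\mathsf WT_u\subseteq\mathsf W$ for all $u\in\mathsf F$, then $\mathsf B_z\subseteq\mathsf W_z$ for all $z$.
\end{enumerate}
Put $\kappa=m+k-1$. We prove both parts of the theorem for $\mu\in\mathsf F^L$ and $L\ge\kappa+1$.

This suffices, because $\mathsf F=\mathsf U$ satisfies (P1) with $m=n$ and $k=0$. It also satisfies (P2): such a subspace contains $\lim_N\xi M_\mu^N=\zeta^0_\mu$ for every behavior policy $\mu$, and hence contains $\Xi$.

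\subsection{The linearized system}

Fix $\mu\in\mathsf F^L$ and extend it periodically to all integer times. Consider the linear system
\begin{equation}\label{eq:lin}
\eta^{t+1}=\eta^tT_{\mu^t}+\zeta^t_\mu T_{v^t},\qquad v^t\in\mathsf D,
\end{equation}
on vectors whose entries sum to zero. Here $T_{v^t}$ is defined by~\eqref{eq:T} and has zero row sums. With zero input, every solution tends to zero, because $M_\mu$ is primitive.

For $v\in\mathsf D^L$, let $\partial_v\zeta^t$ be the derivative of $\zeta^t_\mu$ in the direction $v$. By~\eqref{eq:zeta}, it is the unique $L$-periodic solution of~\eqref{eq:lin} with periodic input $v$.

Let $\mathsf R^\ell_j$ be the space of values of $\eta^\ell$ reachable from $\eta^{\ell-j}=0$ with arbitrary, not necessarily periodic, inputs. These spaces increase with $j$ and satisfy
\begin{equation}\label{eq:rec}
\mathsf R^{\ell+1}_{j+1}=\mathsf R^\ell_j\,T_{\mu^\ell}+\mathsf R^{\ell+1}_1 .
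\end{equation}
Put $\mathsf R^\ell=\bigcup_j\mathsf R^\ell_j$, so that $\mathsf R^{\ell+L}=\mathsf R^\ell$. A solution with $\eta^\ell\in\mathsf R^\ell$ has $\eta^t\in\mathsf R^t$ for all $t\ge\ell$. Moreover, $\partial_v\zeta^\ell\in\mathsf R^\ell$, since it is the limit of solutions started from zero in the distant past.

\begin{lemma}\label{lem:index}
There is an open set $\mathsf G\subseteq\mathsf F^L$ with null complement on which $\mathsf R^\ell_\kappa=\mathsf R^\ell$ for all $\ell$.
\end{lemma}
\begin{proof}
Let $\Phi^\ell=T_{\mu^{\ell-k}}\cdots T_{\mu^{\ell-1}}$ and $\mathsf N^\ell_j=\mathsf R^{\ell-k}_j\Phi^\ell$, so that $\mathsf R^\ell_{j+k}=\mathsf N^\ell_j+\mathsf R^\ell_k$. The spaces $\mathsf N^\ell_j$ increase with $j$. They consist of zero-sum vectors in the row space of the stochastic matrix $\Phi^\ell$, so by (P1) their dimension is at most $m-1$.

Each $\mathsf N^\ell_j$ is the row space of a matrix that is analytic in $\mu$. Its maximal dimension $e_j$ over $\mathsf F^L$ does not depend on $\ell$, because $\mathsf F^L$ is invariant under cyclic shifts. Let $\mathsf G$ be the set on which these maxima are attained for all $\ell$ and all $j\le m$. By (F2), it is open with null complement.

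Since $0=e_0\le\dots\le e_m\le m-1$, we have $e_j=e_{j+1}$ for some $j\le m-1$. On $\mathsf G$, this gives $\mathsf R^\ell_{j+k}=\mathsf R^\ell_{j+k+1}$ for all $\ell$ simultaneously. By~\eqref{eq:rec} and induction, the spaces never grow again. Finally, $j+k\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:close}
Let $\mu\in\mathsf G$, $d\ge1$ and $L\ge\kappa+d$. If $\eta^\ell,\dots,\eta^{\ell+d}$ is a segment of a solution of~\eqref{eq:lin} with $\eta^\ell\in\mathsf R^\ell$, then there is $v\in\mathsf D^L$ with $\partial_v\zeta^t=\eta^t$ for $\ell\le t\le\ell+d$.
\end{lemma}
\begin{proof}
Continue the segment with zero input until time $\ell+L$, where it takes some value $\eta'\in\mathsf R^\ell$. By Lemma~\ref{lem:index}, the last $\kappa$ inputs can be changed so as to add $\eta^\ell-\eta'$ to this value. The first $d$ inputs are unaffected, since $L\ge\kappa+d$. The new solution returns to $\eta^\ell$ after $L$ steps, so it is the periodic solution for these $L$ inputs.
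\end{proof}

\subsection{Conserved quantities}

\begin{lemma}\label{lem:conserved}
Let $\mu\in\mathsf G$, $d\ge1$ and $L\ge\kappa+d$. Let $\lambda$ be a linear map on $\mathsf D^L$ such that, for each $\ell$,
\[
\partial_v\zeta^\ell=\dots=\partial_v\zeta^{\ell+d-1}=0\quad\Longrightarrow\quad\lambda(v)=0 .
\]
Then $\lambda=0$.
\end{lemma}
\begin{proof}
Fix $v\in\mathsf D^L$. Let $(\eta^t)_{t\ge0}$ be the solution of~\eqref{eq:lin} that equals $\partial_v\zeta^t$ for $0\le t\le d-1$ and then continues with zero input. We have $\eta^t\in\mathsf R^t$ and $\eta^t\to0$. For each $i\ge0$, Lemma~\ref{lem:close} gives $v_i\in\mathsf D^L$ with $\partial_{v_i}\zeta^t=\eta^t$ for $i\le t\le i+d$.

The periodic solutions for $v$ and $v_0$ agree at the $d$ times $0,\dots,d-1$. Those for $v_i$ and $v_{i+1}$ agree at the $d$ times $i+1,\dots,i+d$. Hence $\lambda(v)=\lambda(v_i)$ for all $i$.

By the hypothesis with $\ell=0$, there is a linear map $\Lambda$ such that $\lambda(v')=\Lambda(\partial_{v'}\zeta^0,\dots,\partial_{v'}\zeta^{d-1})$ for all $v'$. Taking $i=NL$ and using periodicity, we get
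\[
\lambda(v)=\Lambda(\eta^{NL},\dots,\eta^{NL+d-1})\longrightarrow0\quad\text{as }N\to\infty.\qedhere
\]
\end{proof}

\subsection{One period spans all steady-state beliefs}

\begin{lemma}\label{lem:span}
Let $L\ge\kappa+1$ and $\mathsf W=\operatorname{span}\{\zeta^0_\mu:\mu\in\mathsf F^L\}$. Then $\mathsf B_z\subseteq\mathsf W_z$ for all $z$.
\end{lemma}
\begin{proof}
By shift invariance, $\mathsf W$ contains every $\zeta^\ell_\mu$ with $\mu\in\mathsf F^L$, and hence every derivative $\partial_v\zeta^\ell$. For $\mu\in\mathsf G$, Lemma~\ref{lem:close} then gives $\mathsf R^1\subseteq\mathsf W$. Thus, for $u\in\mathsf F$,
\[
\zeta^0_\mu T_u=\zeta^1_\mu+\zeta^0_\mu T_{u-\mu^0}\in\mathsf W+\mathsf R^1=\mathsf W .
\]
By continuity, $\zeta^0_\mu T_u\in\mathsf W$ for all $\mu\in\mathsf F^L$. So $\mathsf W$ is invariant, and (P2) applies.
\end{proof}

\subsection{Proof of part 1}

The maps $f^\ell(\mu)=\Psi(\zeta^\ell_\mu)$ are locally Lipschitz on $\mathsf F^L$. By~\eqref{eq:limit}, the limit is flat exactly on the set $\mathsf E=\{f^0=\dots=f^{L-1}\}$. Suppose that $\mathsf E$ has positive measure. We show that the model is policy independent.

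By (F1), at almost every $\mu\in\mathsf E\cap\mathsf G$, all the $f^\ell$ are differentiable and have the same derivative $\lambda$. If $\partial_v\zeta^\ell=0$, then $\zeta^\ell_{\mu+\tau v}-\zeta^\ell_\mu=O(\tau^2)$, and so $\lambda(v)=0$ because $\Psi$ is locally Lipschitz. Lemma~\ref{lem:conserved} with $d=1$ gives $\lambda=0$. Since $Q\mapsto\delta_Q$ is Lipschitz, it follows that
\begin{equation}\label{eq:zero}
\mu\mapsto\delta_{f^0(\mu)}\text{ has derivative zero at almost every point of }\mathsf E.
\end{equation}

Fix affine coordinates on $\mathsf F^L$. For each multi-index $\alpha$, define the locally Lipschitz, table-valued map
\[
\psi_\alpha(\mu)(z,a)=\sum_s(\partial^\alpha\zeta^0_\mu)(s,z)\,\delta_{f^0(\mu)}(s,z,a).
\]
We have $\psi_0=0$ by the definition of $f^0$. Suppose that $\psi_\alpha=0$ almost everywhere on $\mathsf E$. By (F1), the same holds for each partial derivative $\partial_i\psi_\alpha$. By~\eqref{eq:zero} and the product rule, $\partial_i\psi_\alpha=\psi_{\alpha'}$ almost everywhere on $\mathsf E$, where $\alpha'$ is $\alpha$ with its $i$th entry increased by one. By induction, each $\psi_\alpha$ vanishes almost everywhere on $\mathsf E$.

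There are countably many multi-indices, so all the $\psi_\alpha$ vanish at some $\bar\mu\in\mathsf E$. Put $Q=f^0(\bar\mu)$. For each $(z,a)$, the analytic function
\[
\mu\mapsto\sum_s\zeta^0_\mu(s,z)\,\delta_Q(s,z,a)
\]
has zero Taylor series at $\bar\mu$. By (F2), it vanishes on $\mathsf F^L$. Lemma~\ref{lem:span} now gives $\varepsilon(Q)=0$, and Lemma~\ref{lem:basic} gives policy independence.

\subsection{Proof of part 2}

We use a classical independence property of exponentials, whose proof we include.

\begin{lemma}\label{lem:exp}
Let $q_a$, $a\in\mathsf A$, be real rational functions without poles in an open interval, and let $\omega_a>0$. If $\sum_a\omega_ae^{q_a}$ is constant on the interval, then every $q_a$ is constant.
\end{lemma}
\begin{proof}
We first claim that if no two of the rational functions $f_1,\dots,f_N$ differ by a constant, then the $e^{f_j}$ are linearly independent over the rational functions. Otherwise, take a shortest relation and write it, after relabeling, as $1=\sum_{j\ne1}c_je^{f_j-f_1}$ with all $c_j\ne0$. Differentiation gives a shorter relation, whose coefficients must vanish. So $c_j'/c_j=-(f_j-f_1)'$. The derivative of a rational function has zero residues, whereas $c_j'/c_j$ has a nonzero residue at every complex zero or pole of $c_j$. Hence $c_j$ and $f_j-f_1$ are constant, which is a contradiction.

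Now group the $q_a$ into classes modulo constants. In the given identity, the exponential of each nonconstant class has a positive coefficient. By the claim, there is no such class.
\end{proof}

Let $\Omega$ be entropic. The right-hand side of~\eqref{eq:limit} is analytic in $\mu$ and in the tables, and its derivative with respect to the tables has norm at most $\gamma<1$. By the implicit function theorem, $Q^\ell_\mu$ and $V^\ell_\mu$ are analytic in $\mu$.

Suppose that $V^0_\mu=V^1_\mu$ on a set of positive measure. By (F2), this holds on all of $\mathsf F^L$. By shifting, $V^\ell_\mu=V^0_\mu$ for all $\ell$ and $\mu$. Since $\Bell_\xi Q$ depends on $Q$ only through $V_Q$, equation~\eqref{eq:limit} gives $Q^\ell_\mu=\Psi(\zeta^\ell_\mu)$. So, for every $\ell$, $V^0_\mu=V_{\Psi(\zeta^\ell_\mu)}$ is a locally Lipschitz function of $\zeta^\ell_\mu$. Lemma~\ref{lem:conserved} with $d=1$ shows that the derivative of $V^0_\mu$ vanishes on the dense set $\mathsf G$. Hence $V^0_\mu=V$ does not depend on $\mu$.

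By~\eqref{eq:limit}, each $Q^0_\mu(z,a)$ is then a rational function of $\mu$, and $\sum_a\omega_ae^{\beta Q^0_\mu(z,a)}=e^{\beta V(z)}$. Lemma~\ref{lem:exp}, applied along line segments in $\mathsf F^L$, shows that $Q^0_\mu$ is constant. By shifting, every $\mu\in\mathsf F^L$ has a flat limit. Part 1 then shows that the model is policy independent.\qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\subsection{Agent-state-based policies}

For every table $Q$ and every policy $\pi$, the usual telescoping argument for shaped rewards~\cite{ng} gives
\begin{equation}\label{eq:tele}
J(\xi,\pi)=\EXP[V_Q(Z_1)]+\sum_{t\ge1}\gamma^{t-1}\,\EXP\bigl[\delta_Q(S_t,Z_t,A_t)-G(p_t,Q(Z_t,\cdot))\bigr].
\end{equation}
Indeed, the $t$th expectation in the sum equals $\EXP[r(S_t,A_t)-\Omega(p_t)+\gamma V_Q(Z_{t+1})-V_Q(Z_t)]$.

Let $\xi\in\Xi$ and let $\pi$ be agent-state-based. By Lemma~\ref{lem:basic}, the law of $X_t$ lies in $\Xi$. Given $Z_t$, the action $A_t$ is independent of $S_t$. Hence $|\EXP[\delta_Q(S_t,Z_t,A_t)]|\le\varepsilon(Q)$. Since $G\ge0$, with equality for $\pi_Q$,
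\begin{equation}\label{eq:perf}
J(\xi,\pi)\le\EXP[V_Q(Z_1)]+\frac{\varepsilon(Q)}{1-\gamma},
\qquad
J(\xi,\pi_Q)\ge\EXP[V_Q(Z_1)]-\frac{\varepsilon(Q)}{1-\gamma}.
\end{equation}
Part 1 is the case $\varepsilon(Q)=0$.

\subsection{History-dependent policies}

Suppose that the agent state records the last action. We use that action as one bit of memory, in the spirit of~\cite{peshkin}.

Fix $\xi\in\Xi$ and a feasible history $h_t=(z_{1:t},a_{1:t-1})$. For $j<t$, let $u_j$ be a deterministic rule that plays $a_j$ at $z_j$ and a different action at every other agent state. Under these rules, $Z_{j+1}=z_{j+1}$ implies $A_j=a_j$, which implies $Z_j=z_j$. By backward induction, $\{Z_t=z_t\}=\{H_t=h_t\}$.

By Bayes' formula, the law of $S_t$ given $h_t$ does not depend on the policy. It therefore equals $(\xi T_{u_1}\cdots T_{u_{t-1}})(\cdot\mid z_t)$, which lies in $\mathsf B_{z_t}$. Conversely, histories with $t=1$ yield every element of $\mathsf B_z$. Thus
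\[
\varepsilon(Q)=\sup_{\xi\in\Xi}\,\sup_{h_t,a}\,\bigl|\EXP[\delta_Q(S_t,z_t,a)\mid H_t=h_t]\bigr| .
\]
Conditioning on $(H_t,A_t)$ in~\eqref{eq:tele} now shows that~\eqref{eq:perf} holds for history-dependent $\pi$.

By~\eqref{eq:Qstar}, $Q^\star_\xi(h_t,a)-Q(z_t,a)$ differs from $\EXP[\delta_Q(S_t,z_t,a)\mid H_t=h_t]$ by at most $\gamma\chi(Q)$. Therefore
\begin{equation}\label{eq:chi}
(1-\gamma)\chi(Q)\le\varepsilon(Q)\le(1+\gamma)\chi(Q).
\end{equation}
Condition~\eqref{eq:uniform} says that $\chi(Q)=0$, so part 2 follows from Lemma~\ref{lem:basic}.\qed

\section{Proof of Theorem~\ref{thm:stack}}\label{app:stack}

By Appendix~\ref{app:main}, it is enough to verify (P1) and (P2) for $\mathsf F=\mathsf U_1$, with $m=|\mathsf S||\mathsf A|$ and $k$ equal to the stack length.

\subsection{Verification of (P1)}

We have $X_{k+1}=(S_{k+1},A_1,Y_2,\dots,A_k,Y_{k+1})$. Under rules in $\mathsf U_1$, this variable is independent of $X_1$ given $(S_1,A_1)$. So the $k$-step transition matrix factors through $\mathsf S\times\mathsf A$ and has rank at most $m$.

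\subsection{Verification of (P2)}

Let $\mathsf W$ be invariant under $\mathsf U_1$ and contain a probability vector $\xi$. By continuity, it is also invariant under the deterministic rules that depend only on the top pair of the stack. Start from $X_1\sim\xi$, denote the top pair of $Z_1$ by $(A_0,Y_1)$, and put $O_t=(A_0,Y_1,\dots,A_{t-1},Y_t)$. By Bayes' formula, the law $b_o$ of $S_t$ given $O_t=o$ is the same for all policies that choose each $A_j$ on the basis of $O_j$ and give $o$ positive probability.

Fix such a string $o=(a_0,y_1,\dots,a_{t-1},y_t)$ with $t\ge k$, and let $z$ consist of its last $k$ pairs. For $j<t$, let $u_j$ play $a_j$ if the top pair is $(a_{j-1},y_j)$, and a different action otherwise. Backward induction gives $\{Z_t=z\}=\{O_t=o\}$. Since $\xi T_{u_1}\cdots T_{u_{t-1}}\in\mathsf W$, we obtain $b_o\in\mathsf W_z$.

Now let $\mu$ be any behavior policy, with rules that may use the whole stack. Use a rule $u\in\mathsf U_1$ for $k$ steps and then $N$ cycles of $\mu$. Every action $A_j$ is then chosen on the basis of $O_j$. So $(\xi T_u^kM_\mu^N)(\cdot,z)$ is a linear combination of beliefs $b_o$ with $o$ ending in $z$, and it lies in $\mathsf W_z$. Letting $N\to\infty$ gives $\zeta^0_\mu(\cdot,z)\in\mathsf W_z$. Since $\mathsf W_z$ is a closed subspace, $\mathsf B_z\subseteq\mathsf W_z$.\qed

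\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\subsection{Proof of part 1}

By~\eqref{eq:perf}, the loss is at most $2\varepsilon(Q)/(1-\gamma)$. This includes history-dependent policies when the last action is recorded. The claims follow from Lemma~\ref{lem:basic} and~\eqref{eq:chi}.

\subsection{Proof of part 2}

Run a behavior policy $\mu$ from $X_1\sim\zeta^0_\mu$, using the rule $\mu^{t-1}$ at time $t$. Then $X_t\sim\zeta^{t-1}_\mu$, so~\eqref{eq:limit} gives $\EXP[Q^{t-1}_\mu(Z_t,A_t)]=\EXP[r(S_t,A_t)+\gamma V^t_\mu(Z_{t+1})]$. Telescoping yields
\begin{equation}\label{eq:exact}
J(\zeta^0_\mu,\mu)=\EXP[V^0_\mu(Z_1)]-\sum_{t\ge1}\gamma^{t-1}\,\EXP\bigl[G\bigl(\mu^{t-1}(\cdot\mid Z_t),Q^{t-1}_\mu(Z_t,\cdot)\bigr)\bigr].
\end{equation}

Fix $\xi\in\Xi$ and an agent-state-based policy $\pi$. There is a sequence of behavior policies along which $\zeta^0_\mu\to\xi$ and $\mu^{t-1}\to\pi_t$ for every $t$. To construct it, follow positive approximations of $\pi_1,\dots,\pi_N$ by many cycles of a behavior policy $\nu$ with $\zeta^0_\nu$ close to $\xi$. By discounting and the continuity of $\Omega$, we have $J(\zeta^0_\mu,\mu)\to J(\xi,\pi)$ along this sequence.

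Since $G\ge0$ and $\NORM{V^0_\mu-V_Q}\le\sigma(Q)$, identity~\eqref{eq:exact} gives
\[
J(\xi,\pi)\le\sum_z\xi(z)V_Q(z)+\sigma(Q).
\]
Now take $\pi=\pi_Q$. The function $G$ is bounded and uniformly continuous on $\Delta(\mathsf A)\times[-K,K]^{\mathsf A}$. By~\eqref{eq:quadratic}, each expectation in the sum in~\eqref{eq:exact} therefore has upper limit at most $\beta\sigma(Q)^2/2$. Hence
\[
J(\xi,\pi_Q)\ge\sum_z\xi(z)V_Q(z)-\sigma(Q)-\frac{\beta\sigma(Q)^2}{2(1-\gamma)} .
\]
Subtracting the two bounds proves the claim.

\subsection{Proof of part 3}

Almost surely, every finite sequence of rules is approximated arbitrarily well by blocks of consecutive rules of $(u_i)$. Fix such a realization, a behavior policy $\nu$, and $\tau>0$. Choose a multiple $N$ of the period of $\nu$ such that $\gamma^N\le\tau$ and every row of $T_{\nu^0}\cdots T_{\nu^{N-1}}$ is within $\tau$ of $\zeta^0_\nu$ in $\ell_1$.

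Take a block $u_i,\dots,u_{i+2N-1}$ sufficiently close to $\nu^0,\dots,\nu^{2N-1}$. Stochastic matrices do not increase $\ell_1$ distances, so for every $L\ge i+2N$,
\[
\NORM{\zeta^{i+N+j}_{\mu_L}-\zeta^j_\nu}_1\le2\tau,\qquad0\le j<N.
\]
Applying~\eqref{eq:lip} $N$ times gives $\NORM{Q^{i+N}_{\mu_L}-Q^0_\nu}\le C\tau$, where $C$ depends only on $\nu$ and the model. Thus $\liminf_L\sigma_{\mu_L}(Q)\ge\NORM{Q^0_\nu-Q}$ for all $\nu$ and $Q$. The supremum of the right-hand side over $\nu$ is $\sigma(Q)$, and $\sigma_{\mu_L}(Q)\le\sigma(Q)$ by definition.

\subsection{Proof of part 4}

We use the setting of Appendix~\ref{app:main}, with $\mathsf F=\mathsf U$ or $\mathsf F=\mathsf U_1$. In both cases $L\ge\kappa+|\mathsf S|$. Fix $z$ and put $x^\ell(\mu)=\zeta^\ell_\mu(\cdot,z)$. We show that, for almost every $\mu$, these vectors span a space containing $\mathsf B_z$.

Let $e_j$ be the maximal dimension, over $\mu\in\mathsf F^L$, of the span of $j$ consecutive vectors $x^\ell(\mu)$. It does not depend on the starting phase. Let $d\ge1$ be the first index with $e_{d+1}=e_d$. Since $e_1=1$, we have $d=e_d\le|\mathsf S|$. By (F2), on an open set $\mathsf G'\subseteq\mathsf G$ with null complement, any $d$ consecutive vectors are independent and any $d+1$ consecutive vectors are dependent. So on $\mathsf G'$, all blocks of $d$ consecutive vectors span the same space $\mathsf K(\mu)$.

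The orthogonal projection onto $\mathsf K(\mu)$ is a smooth function of any one of these blocks. Its derivative in $\mu$ therefore satisfies the hypothesis of Lemma~\ref{lem:conserved}, and so vanishes. Hence $\mathsf K$ is locally constant on $\mathsf G'$. For $\bar\mu\in\mathsf G'$, we get $x^0(\mu)\in\mathsf K(\bar\mu)$ for all $\mu$ near $\bar\mu$, and by (F2) for all $\mu\in\mathsf F^L$. Lemma~\ref{lem:span} gives $\mathsf B_z\subseteq\mathsf K(\bar\mu)$.

The sets $\mathsf B_z$ are bounded and finite in number. So, for almost every $\mu$, there is $C_\mu<\infty$ such that every $b\in\mathsf B_z$ can be written as
\[
b=\sum_\ell c_\ell\,\zeta^\ell_\mu(\cdot\mid z),\qquad\sum_\ell|c_\ell|\le C_\mu .
\]
This construction does not involve $r$, $\gamma$ or $\Omega$. By linearity and~\eqref{eq:sandwich},
\[
\varepsilon(Q)\le C_\mu\,\varepsilon_\mu(Q)\le(1+\gamma)\,C_\mu\,\sigma_\mu(Q),
\]
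and the result follows from~\eqref{eq:perf}.\qed

\end{document}
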